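# Independence of the Global Phase Portrait from the Choice of Control Barrier Function for Nondegenerate High-Gain Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of a safety filter are known not to depend on the control barrier function (CBF) used to describe the safe set. This paper asks the same question about the whole phase portrait. We consider smooth, possibly underactuated, control-affine systems and a compact safe set that admits a smooth strict CBF and has only finite-order contact with the nominal flow. We introduce a nondegeneracy condition that does not depend on the CBF: the associated projected dynamical system has no nonzero bounded costate. We show that: (i) under this condition, any two smooth CBFs give topologically equivalent closed loops on neighborhoods of the safe set once their gains are large, uniformly over compact families of CBFs and in every dimension; (ii) the condition is open and dense among planar nominal fields, and among gradient nominal fields of fully actuated systems of any dimension; and (iii) without it, two fixed CBFs can give different phase portraits at every large gain, and in dimension three uniform independence fails for an open set of nominal fields.

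*Keywords:* Control barrier functions, safety filters, projected dynamical systems, structural stability.

## 1 Introduction

A safety filter replaces the input of a nominal controller by the closest input that satisfies a control barrier function (CBF) inequality [2]. The designer is usually handed a safe set, and is free to pick both the function that describes it and the gain in the inequality. Every valid choice keeps the system safe, but the closed-loop vector field changes with the choice.

Chen, Mestres, Cortés and Dall'Anese [1] proved that this freedom has no effect on the equilibria or on the boundary dynamics. Within an equivalence class of CBFs, it has no effect on the linearized stability of the equilibria either. In their simulations the region of attraction does change with the CBF, but the change nearly disappears for a steep class-$\mathcal K$ function. They therefore suggested that different CBFs have similar global behavior at high gain [1, Section 6]. This paper makes that suggestion precise, proves it under a condition that does not depend on the CBF, and shows that it can fail otherwise.

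### Literature Review

Undesirable equilibria of CBF-based controllers were identified in [3, 4]. Known global results concern particular properties or particular systems. The work [5] gives conditions for bounded trajectories, excludes planar limit cycles at high gain for a globally stabilizing nominal controller, and exhibits a limit cycle in dimension three. Linear systems with an affine CBF are studied in [6]. In the plane, [7] determines their regions of attraction and finds a homoclinic bifurcation as the gain varies. These works do not compare the phase portraits of different CBFs.

The closest result is due to Delimpaltadakis, Cortés and Heemels [8]. For fully actuated systems, filtered trajectories converge on bounded time intervals to those of a projected dynamical system as the gain grows. This does not determine the phase portrait. The limit is discontinuous and its trajectories merge. The filtered fields are not differentiable, and their Lipschitz constants grow with the gain, so classical perturbation theory does not apply directly. A related question for regularizations of planar Filippov fields is treated in [9].

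We borrow several ideas. Testing structural stability by the absence of bounded covector orbits goes back to Mañé [10]. Adjoint equations with jumps appear in the optimal control of sweeping processes [11]. The averaging that smooths the generator of a $C^1$ flow is due to Hart [12]. Section 5 follows the Kupka–Smale strategy, and the last example adapts Smale's mechanism for robust structural instability [21].

### Statement of Contributions

We work with smooth data and a compact safe set with smooth boundary, under strict feasibility and finite-order contact on the boundary (Assumptions 1 and 2).

- We define costates for the projected system, including along trajectories that graze the boundary. If no nonzero costate is bounded, then all CBFs in a compact family, with all sufficiently large gains, give topologically equivalent closed loops (Theorem 4.4). The equivalence fixes every equilibrium and matches regions of attraction, limit cycles, connecting orbits and chaotic sets. The dimension is arbitrary, and neither full actuation nor nominal stability is needed.
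- This condition is open and dense for planar nominal fields, and for gradient nominal fields of fully actuated systems in every dimension (Theorem 5.2). It holds for the example in [1].
- The condition cannot be dropped, even for a single integrator with two circular obstacles. In dimension three, the conclusion of Theorem 4.4 fails for an open set of nominal fields (Section 6).

The gain threshold depends on the family of CBFs and is not explicit. The equivalence acts between thin neighborhoods of the safe set. We do not claim that it preserves the boundary of the safe set or the size of a region of attraction.

## 2 Preliminaries

This section fixes notation and collects the tools used later.

### 2.1 Notation

Smooth means $C^\infty$. We write $J_F$ for the Jacobian of $F$ and $L_Fh=\nabla h^\top F$. A trajectory is *complete* if it is defined on $\mathbb R$. The safe set $\mathcal S\subset\mathbb R^n$ is a compact $n$-dimensional submanifold with smooth boundary. We fix a closed ball $U$ with $\mathcal S\subset\operatorname{int}U$, and give spaces of smooth functions and fields the $C^\infty(U)$ topology.

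### 2.2 Control Barrier Functions and Safety Filters

Consider $\dot x=f(x)+g(x)u$ with a nominal controller $k$ and a positive definite weight $G$, all smooth. Set
$$F=f+gk,\qquad D=gG^{-1}g^\top .$$

A *defining function* is a smooth $h$ on $U$ with $\mathcal S=\{h\ge0\}$ and $\nabla h\neq0$ on $\{h=0\}$. Every smooth strict CBF is a defining function [1, Lemma 2.1]. By Hadamard's lemma, two defining functions differ by a smooth positive factor.

Given an extended class-$\mathcal K_\infty$ function $\alpha$ and a gain $a>0$, the safety filter minimizes $\|u-k(x)\|_{G(x)}^2$ subject to
$$\nabla h^\top(f+gu)+a\,\alpha(h)\ge0. \tag{1}$$

**Lemma 2.1 (Reduction to Linear $\alpha$).** *If $\alpha$ is smooth and $\alpha'(0)>0$, there is a defining function $\bar h$, independent of $a$, such that (1) is equivalent to $\nabla\bar h^\top(f+gu)+a\alpha'(0)\bar h\ge0$.*

*Proof.* The function $\psi(s)=s\exp\int_0^s\big(\alpha'(0)/\alpha(\tau)-1/\tau\big)d\tau$ is smooth and satisfies $\psi'>0$ and $\psi'\alpha=\alpha'(0)\psi$. Take $\bar h=\psi\circ h$ and multiply (1) by $\psi'(h)$. $\square$

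We therefore take $\alpha(s)=s$. Where the filter is feasible, the closed loop is $\dot x=X(x)$ with
$$X=F+\lambda r,\quad \lambda=\max\{0,-\eta\},\quad \eta=L_Fh+ah,\quad r=\frac{D\nabla h}{\nabla h^\top D\nabla h}. \tag{2}$$
Along its trajectories,
$$\dot h=\max\{L_Fh,\,-ah\}. \tag{3}$$

The next lemma will rule out accumulation of switching times.

**Lemma 2.2 (Isolated Zeros).** *Let $\psi$ be smooth, and let $x(\cdot)$ be Lipschitz with $\|\dot x-F(x)\|\le C|\psi(x)|$ almost everywhere. Suppose that $L_F^i\psi(x(0))=0$ for $0\le i<j$ and that $b=L_F^j\psi(x(0))\ne0$. Then $\psi(x(t))=b\,t^j/j!+O(|t|^{j+1})$.*

*Proof.* The expansion holds along the trajectory $\bar x$ of $F$ through $x(0)$. Since $\|\dot x-\dot{\bar x}\|\le C'\|x-\bar x\|+C|\psi(\bar x)|$, Gronwall's inequality gives $\|x-\bar x\|=O(|t|^{j+1})$. $\square$

### 2.3 Structural Stability

A *trapping region* of a field $Y$ is a compact $n$-dimensional submanifold $M\subset\mathbb R^n$ with $C^1$ boundary on which $Y$ points strictly inward. Two pairs $(Y,M)$ and $(Y',M')$ are *topologically equivalent* if a homeomorphism $M\to M'$ maps oriented orbits onto oriented orbits.

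A $C^1$ field is *AS* on $M$ (Axiom A with strong transversality) if two conditions hold. First, its chain recurrent set consists of finitely many hyperbolic equilibria and a compact hyperbolic set without equilibria. Second, the stable and unstable manifolds of any two orbits in the chain recurrent set are transverse.

**Theorem 2.3 (Robinson [13, 14]).** *Let $Y$ be AS on a trapping region $M$ with smooth boundary, and let $\varepsilon>0$. Every field sufficiently $C^1$-close to $Y$ is topologically equivalent to $Y$ on $M$, by a homeomorphism that moves points by less than $\varepsilon$.*

Suppose that the flow $\phi$ of $Y$ is $C^1$. A *costate* along a complete trajectory $x$ is a function $p:\mathbb R\to\mathbb R^n$ with $p^\top\dot x=0$ and $p(s)=d\phi_{t-s}(x(s))^\top p(t)$ for $s\le t$. For a $C^1$ field, the last condition reads $\dot p=-J_Y^\top p$.

The following is a flow version of Mañé's criterion [10]. We include a proof because equilibria require an additional argument.

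**Proposition 2.4 (Costate Criterion).** *Let $M$ be a trapping region of a $C^1$ field $Y$. If no complete trajectory in $M$ has a nonzero bounded costate, then $Y$ is AS on $M$.*

*Proof.* Every equilibrium is hyperbolic, since an eigenvalue on the imaginary axis gives a nonzero bounded costate. Hence there are finitely many. For an equilibrium $e$, write $u(e)=\dim W^u(e)$. Let $\mathcal C$ be the chain recurrent set. The flow restricted to each connected component of $\mathcal C$ is chain transitive [15].

*Step 1: equilibria are isolated in $\mathcal C$.* Suppose not. Then orbits in $\mathcal C$ pass arbitrarily close to some equilibrium and, by hyperbolicity, leave a fixed neighborhood of it. A Hausdorff limit of such orbit segments is connected, so the component $K$ of this equilibrium is not a point. Choose an equilibrium $e\in K$ with $u(e)$ minimal. Take finer and finer chains in $K$ that start at $e$ and leave a small ball around it. Their first exit points accumulate at some $q\in K\cap W^u(e)$ with $q\ne e$.

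For each $j$, take a pseudo-orbit in $K$ from $q$ to $e$ with jumps at least one time unit apart. Stop it when it first comes within $1/j$ of an equilibrium. Take the jumps so small that, up to that time, neither $x$ nor $Y/\|Y\|$ jumps by more than $1/j$. Along a subsequence, the equilibrium reached is a fixed $e'\in K$.

Fix a small closed ball around $e'$ that does not contain $q$. Let $y_j$ be the point where the pseudo-orbit last enters this ball before stopping, and pass to a limit $y_j\to y\neq e'$. The time from this entry to the stop tends to infinity. Hence the forward orbit of $y$ stays in the ball, and $y\in W^s(e')$. Precede the pseudo-orbit by the backward orbit of $q$, and replace its part after $y_j$ by the forward orbit of $y$. The result is defined on $\mathbb R$ and has at most three jumps per unit time. The jumps of $x$ and of $Y/\|Y\|$ are $o(1)$ as $j\to\infty$.

Transport covectors in $Y^\perp$ by the adjoint equation between jumps, and by orthogonal projection at jumps. The projections are isomorphisms that move unit vectors by $o(1)$. The solutions form a space of dimension $n-1$. Those annihilating $T_qW^u(e)$ decay as $t\to-\infty$ and form a subspace of dimension $n-u(e)$. Those annihilating $T_yW^s(e')$ decay as $t\to+\infty$ and form a subspace of dimension $u(e')\ge u(e)$. These dimensions add up to at least $n$, so some nonzero solution is bounded.

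Normalize its supremum to $1$, shift time so that its norm at $0$ is at least $1/2$, and let $j\to\infty$. A subsequence converges to a nonzero bounded costate along a complete trajectory. This is a contradiction.

*Step 2: hyperbolicity.* By Step 1, the set $\mathcal C_0$ of nonequilibrium points of $\mathcal C$ is compact and chain recurrent. A linear flow on a vector bundle over such a base is hyperbolic if it has no nonzero bounded orbit [16]. This applies to the costate flow on $Y^\perp$, and therefore its dual, the linear Poincaré flow, is hyperbolic. A compact invariant set without equilibria is hyperbolic when its linear Poincaré flow is [17].

*Step 3: transversality.* Suppose that a stable and an unstable manifold meet nontransversally at $x$. Some covector $p\neq0$ annihilates both tangent spaces, and hence $Y(x)$. Its adjoint solution decays as $t\to+\infty$ because it annihilates the first space, and as $t\to-\infty$ because it annihilates the second. This is a nonzero bounded costate, again a contradiction. $\square$

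## 3 Problem Statement

Let $\Gamma=\{x\in\partial\mathcal S: L_Fh(x)\le0\}$. Points of $\partial\mathcal S$ with $L_Fh=0$ are called *tangency points*.

**Assumption 1 (Strict Feasibility).** $g^\top\nabla h\ne0$ on $\Gamma$.

**Assumption 2 (Finite-Order Contact).** For each $x\in\partial\mathcal S$ there is $j\ge1$ with $L_F^jh(x)\ne0$.

Both assumptions are independent of $h$ and open in $F$. The first holds whenever $\mathcal S$ has a strict CBF. For analytic data, the second says that no nominal orbit segment or equilibrium lies in $\partial\mathcal S$.

For $\mu=(F',h,a)$, let $X_\mu$ be the field (2) with $F'$ in place of $F$. The next result provides its phase space, and shows that its flow is $C^1$ even though the field is only Lipschitz.

**Lemma 3.1 (Regularity at High Gain).** *Let Assumptions 1 and 2 hold, and let $\mathcal H$ be a compact set of defining functions. There are $\delta,a_0>0$ and a neighborhood $\mathcal N_0$ of $F$ such that the following holds for $\mu\in\mathcal N_0\times\mathcal H\times[a_0,\infty)$ on the set $\Omega_\mu=\{h>-2\delta/a\}$.*

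1. *The filter is strictly feasible, $X_\mu$ is Lipschitz, and $\lambda$ is bounded uniformly in $\mu$.*
2. *$M_\mu=\{h\ge-\delta/a\}$ is a trapping region, and all complete trajectories in $\Omega_\mu$ lie in $\mathcal S$. The restrictions of $X_\mu$ to any two trapping regions in $\Omega_\mu$ that contain $\mathcal S$ in their interior are equivalent, by a homeomorphism that is the identity on $\mathcal S$.*
3. *Each trajectory meets $\{\eta=0\}$ only at isolated times. The flow is $C^1$, its derivative solves the variational equation, and both depend continuously on $(t,x,\mu)$.*

*Proof.* (1) Choose a neighborhood $O$ of $\Gamma$ on whose closure $g^\top\nabla h\neq0$ for all $h\in\mathcal H$. At a point of $\Omega_\mu$ with $\eta\le0$ we have $L_{F'}h<2\delta$ and $|h|\le C/a$. By compactness, such points lie in $O$ if $\delta$ and $\mathcal N_0$ are small and $a_0$ is large. This gives strict feasibility, and $\lambda\le|L_{F'}h|+2\delta$. From now on we multiply $r$ by a fixed cutoff equal to one on $O$. This makes $r$ smooth on $U$ and does not change $X_\mu$ on $\Omega_\mu$.

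(2) By (3), $\dot h\ge-ah>0$ on $\Omega_\mu\setminus\mathcal S$, which gives the first two claims. For the last, choose $\varepsilon>0$ such that $\{h\ge-\varepsilon\}$ lies in the interior of both regions. The rest of each region is filled by orbit segments from its boundary to $\{h=-\varepsilon\}$, of continuous positive duration. Rescale time on these segments.

(3) By Assumption 2 and compactness, after shrinking $\mathcal N_0$ there are $N$ and $c>0$ with $\sum_{j=0}^N|L_{F'}^jh|\ge c$ and $|L_{F'}^{N+1}h|\le C$ on $U$. If $L_{F'}^j\eta(x)=0$ for $0\le j\le N$, then
$$|L_{F'}^jh(x)|=a^{j-N-1}|L_{F'}^{N+1}h(x)|\le C/a\qquad(0\le j\le N).$$
This is impossible for large $a$. Since $\|X_\mu-F'\|\le C|\eta|$, Lemma 2.2 shows that the zeros of $\eta(x(t))$ are isolated.

The difference $\Delta$ between a nearby trajectory and $x(t)$ satisfies $\dot\Delta=J_{X_\mu}(x(t))\Delta+\rho(t)$ almost everywhere. On bounded intervals, $\|\rho(t)\|\le C_\mu\|\Delta(0)\|$. Moreover $\rho(t)=o(\|\Delta(0)\|)$ whenever $\eta(x(t))\ne0$. Dominated convergence gives differentiability and the variational equation. As the initial state and $\mu$ converge, the coefficients of that equation converge boundedly almost everywhere. This gives continuity. $\square$

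We address two questions.

1. When is the topological equivalence class of $(X_\mu,M_\mu)$ independent of $h$ and $a$ for large $a$?
2. Is this independence typical?

**Remark 3.2 (Obstacles and Unbounded Safe Sets).** The boundary may be disconnected, so several disjoint obstacles are covered. An unbounded safe set with compact boundary can be intersected with a smooth trapping region of $F$ that contains the obstacles in its interior. At high gain the filter acts only near $\Gamma$, so this does not change the dynamics on the truncated set.

## 4 Impact of the CBF on the Global Phase Portrait

We first describe the limit of (2) as $a\to\infty$ and define its costates. We then show that bounded costates of filters survive in the limit (Proposition 4.3), and deduce the main result. Assumptions 1 and 2 hold throughout this section.

The *projected system* has as trajectories the Lipschitz curves in $\mathcal S$ that satisfy, almost everywhere,
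$$\dot x=F+\lambda r,\qquad \lambda=\begin{cases}-L_Fh,&x\in\Gamma,\\ 0,&x\notin\Gamma.\end{cases} \tag{4}$$
Write $F_s=F-(L_Fh)r$ for the *sliding field*. Its restriction to $\Gamma$ does not depend on $h$, so neither does (4).

**Lemma 4.1 (Structure of Projected Trajectories).** *Each complete trajectory of (4) has a locally finite set of junction times that divides it into arcs. Each arc is either free, meaning that it lies in $\operatorname{int}\mathcal S$, or sliding, meaning that it lies in $\partial\mathcal S\cap\{L_Fh<0\}$. At a junction, the trajectory either is at a tangency point or passes from a free arc to a sliding arc. Its state at any time determines its future.*

*Proof.* By Lemma 2.2 with $\psi=L_Fh$, tangency times are isolated. A complete trajectory cannot meet $\partial\mathcal S\setminus\Gamma$, because $h$ would be negative just before. Once on $\partial\mathcal S$, it stays there as long as $L_Fh<0$, because $\dot h=L_Fh$ whenever $h>0$. This gives the decomposition.

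By Lemma 2.2, the sign of $L_Fh$ just after a tangency time is determined by the tangency point. The next arc is free if this sign is positive and sliding if it is negative. This gives forward uniqueness. $\square$

**Definition 1 (Costates and Nondegeneracy).** A *costate* along a complete trajectory of (4) is a function $p$, smooth on each arc, with $p^\top\dot x=0$ and the following properties.

- **(C1)** On free arcs, $\dot p=-J_F^\top p$.
- **(C2)** On sliding arcs, $r^\top p=0$ and $\dot p+(J_F+\lambda J_r)^\top p\in\mathbb R\nabla h$.
- **(C3)** At each junction, $p(t^-)=p(t^+)-\vartheta\,\big(r^\top p(t^+)\big)\nabla h$ for some $\vartheta\in[0,1]$.

The projected system is *nondegenerate* if every bounded costate is identically zero.

Differentiating $r^\top p=0$ determines the multiple of $\nabla h$ in (C2). Thus $p$ solves a linear equation with bounded coefficients on each arc, and the limits in (C3) exist.

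When $r^\top p=0$, we have $(J_F+\lambda J_r)^\top p=J_{F_s}^\top p$. So (C2) says that the restriction of $p$ to $T\partial\mathcal S$ solves the adjoint equation of the sliding field. The matrix $r\nabla h^\top$ is independent of $h$ on $\Gamma$. Hence Definition 1 depends only on $F$, $D$ and $\mathcal S$.

**Remark 4.2 (Meaning of the Condition).** At an equilibrium, the condition is hyperbolicity, for $F$ in the interior and for $F_s|_{\partial\mathcal S}$ on the boundary. Along an interior connection between hyperbolic equilibria, it is transversality. The parameter $\vartheta$ accounts for filtered trajectories that graze the boundary and activate the filter for a time of order $1/a$.

In the next statement, $a=\infty$ stands for the projected system.

**Proposition 4.3 (Bounded Costates Survive the High-Gain Limit).** *Let $F_j\to F$, let $h_j\to h$ with $h_j$ and $h$ defining functions, and let $a_j\in(0,\infty]$ tend to $\infty$. Suppose that each system $(F_j,h_j,a_j)$ has a complete trajectory $x_j$ in $\mathcal S$ with a nonzero bounded costate $p_j$. Then the projected system of $F$ is degenerate.*

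*Proof.* Normalize $\sup\|p_j\|=1$, and shift time so that $\|p_j(0)\|\ge1/2$. We pass to subsequences freely. All constants are independent of $j$.

*Step 1: the limit trajectory.* The multipliers $\lambda_j$ are uniformly bounded. So $x_j\to x$ locally uniformly and $\lambda_j\to\lambda$ weak-$*$, with $x(t)\in\mathcal S$ and $\dot x=F+\lambda r$. Near a time with $x(t)\notin\Gamma$, we have $\lambda_j=0$ for large $j$. At almost every time with $x(t)\in\Gamma$, the derivative of $h(x)$ vanishes, so $\lambda=-L_Fh$. Thus $x$ solves (4).

*Step 2: estimates independent of the gain.* Drop the index $j$, and first let $a<\infty$. Let $\chi(t)$ be the indicator of $\eta(x(t))<0$. By Lemma 3.1, almost everywhere,
$$\dot p=-(J_F+\lambda J_r)^\top p+\chi\,(r^\top p)\,(\nabla L_Fh+a\nabla h). \tag{5}$$
Set $\sigma=r^\top p$ and $\pi=p-\sigma\nabla h$. Since $r^\top\nabla h=1$ wherever $\chi=1$, the term of order $a$ cancels in $\dot\pi$:
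$$\dot\sigma=a\chi\sigma+O(\|p\|),\qquad \dot\pi=O(\|p\|). \tag{6}$$
The quantity $E=\|\pi\|^2+\sigma^2$ is comparable to $\|p\|^2$ and satisfies $\dot E\ge-CE$. Hence, for $s\le t$,
$$\|p(s)\|\le Ce^{C(t-s)}\|p(t)\|. \tag{7}$$
Variation of constants in (6) gives
$$\sigma(s)=\theta\,\sigma(t)+O(t-s),\qquad \theta=e^{-a\int_s^t\chi}\in[0,1]. \tag{8}$$

If $a=\infty$, then $\dot p=O(\|p\|)$ on arcs. Across a junction, $\pi$ is continuous and $\sigma(t^-)=(1-\vartheta)\sigma(t^+)$. So (7) holds again, and (8) holds with $\theta$ a product of factors $1-\vartheta$.

In both cases, $\pi_j$ converges locally uniformly to a Lipschitz function $\pi$.

*Step 3: arcs.* On a compact part of a free arc of $x$, system $j$ follows $F_j$ for large $j$. By a diagonal argument, $p_j$ converges on all free arcs to a solution $p$ of (C1) with $p^\top\dot x=0$.

On a compact part $[t_1,t_2]$ of a sliding arc, we have $L_{F_j}h_j(x_j)\le-c<0$, and $z_j=h_j(x_j)\ge0$ tends to zero uniformly. If $a_j=\infty$, then $x_j$ slides from a time $t_1+o(1)$ on, and (C2) passes to the limit.

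If $a_j<\infty$, then (3) gives $\dot z_j\le-c/2$ as long as $a_jz_j\ge c/2$. So, from a time $t_1+o(1)$ on, we have $a_jz_j\le c/2$, $\chi_j=1$ and $\dot z_j=-a_jz_j$. On compact subsets of $(t_1,t_2)$ it follows that $a_jz_j\to0$ and $\lambda_j\to-L_Fh$ uniformly. On the same sets, (6) gives
$$\sigma_j(s)=e^{-a_j(t_2-s)}\sigma_j(t_2)+O(1/a_j)=O(1/a_j).$$
Thus $p_j\to p=\pi$, with $r^\top p=0$. Since $a_j\sigma_j$ is bounded, a weak-$*$ limit in (5) gives (C2).

In both cases $\dot x_j\to\dot x$ on $(t_1,t_2)$, so $p^\top\dot x=0$.

*Step 4: junctions.* Let $t$ be a junction of $x$. Apply (8) on $[t-\varepsilon,t+\varepsilon]$, and let $j\to\infty$ and then $\varepsilon\to0$. This gives $r^\top p(t^-)=\theta\,r^\top p(t^+)$ for some $\theta\in[0,1]$. Since $\pi$ is continuous, (C3) holds with $\vartheta=1-\theta$.

So $p$ is a costate with $\|p\|\le1$. By (7), $\|p(t)\|\ge e^{-Ct}/(2C)$ for $t>0$, so $p$ is nonzero. $\square$

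We can now answer the first question.

**Theorem 4.4 (The Phase Portrait Is Independent of the CBF).** *Let Assumptions 1 and 2 hold, and let the projected system be nondegenerate. For every compact set $\mathcal H$ of defining functions there are $a_*>0$ and a neighborhood $\mathcal N$ of $F$ with the following properties, where $\mathcal P=\mathcal N\times\mathcal H\times[a_*,\infty)$.*

1. *For each $\mu\in\mathcal P$, the flow of $X_\mu$ on a trapping neighborhood of $\mathcal S$ is $C^1$ conjugate to the flow of an AS field.*
2. *All the systems $(X_\mu,M_\mu)$, $\mu\in\mathcal P$, are topologically equivalent.*
3. *Between systems with nominal field $F$, the equivalences can be chosen to fix every equilibrium.*

*Proof.* The closed convex hull of $\mathcal H$ is again a compact set of defining functions, so we may assume that $\mathcal H$ is convex. By Proposition 4.3 and compactness, there are $a_*\ge a_0$ and a convex neighborhood $\mathcal N\subset\mathcal N_0$ such that no $X_\mu$ with $\mu\in\mathcal P$ has a nonzero bounded costate in $\Omega_\mu$.

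Fix $\mu_0\in\mathcal P$, set $M=M_{\mu_0}$, and let $\mu$ be close to $\mu_0$. Extend $X_\mu$ to $\mathbb R^n$ with a fixed cutoff equal to one on $\Omega_\mu$, and let $\phi^\mu$ be its flow. Following [12], define for small $\tau>0$
$$\Psi_\mu=\frac1\tau\int_0^\tau\phi^\mu_t\,dt,\qquad Y_\mu=\frac{\phi^\mu_\tau-\mathrm{id}}{\tau}\circ\Psi_\mu^{-1}.$$
Take $\tau$, depending only on $\mu_0$, so small that $\Psi_\mu-\mathrm{id}$ is uniformly small and has Lipschitz constant below $1/2$. Then $\Psi_\mu$ is a homeomorphism of $\mathbb R^n$.

By Lemma 3.1, $\Psi_\mu$ is a $C^1$ diffeomorphism on $\Omega_\mu$. By the same lemma, $Y_\mu$ is $C^1$ near $M$ and depends continuously on $\mu$ in the $C^1$ norm. Moreover,
$$\frac{d}{dt}\Psi_\mu(\phi^\mu_t x)=\frac{\phi^\mu_{t+\tau}x-\phi^\mu_tx}{\tau}=Y_\mu\big(\Psi_\mu(\phi^\mu_tx)\big),$$
so $\Psi_\mu$ conjugates the two flows. For small $\tau$, the field $Y_\mu$ is uniformly close to $X_\mu$. Hence $M$ is a trapping region of $Y_\mu$, and $\Psi_\mu^{-1}(M)\subset\Omega_\mu$ is a trapping neighborhood of $\mathcal S$ for $X_\mu$. By Lemma 3.1(2), $(X_\mu,M_\mu)$ is equivalent to $(Y_\mu,M)$.

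A $C^1$ conjugacy preserves bounded costates. So $Y_{\mu_0}$ is AS by Proposition 2.4, which proves (1). By Theorem 2.3, $(Y_\mu,M)$ is equivalent to $(Y_{\mu_0},M)$ for $\mu$ near $\mu_0$. The equivalence class of $(X_\mu,M_\mu)$ is thus locally constant on the connected set $\mathcal P$. This proves (2).

For the nominal field $F$, all these systems have the same equilibria [1, Proposition 4.2 and Corollary 4.5], and there are finitely many. The maps $\Psi_\mu$ and the homeomorphisms of Lemma 3.1(2) fix them. So do the homeomorphisms of Theorem 2.3 when $\varepsilon$ is small. The same connectedness argument proves (3). $\square$

Combining Theorem 4.4 with Lemma 2.1 gives the statement for CBF pairs.

**Corollary 4.5 (Comparison of Two CBF Pairs).** *Under the hypotheses of Theorem 4.4, let $(h_1,\alpha_1)$ and $(h_2,\alpha_2)$ be smooth strict CBF pairs of $\mathcal S$ with $\alpha_i'(0)>0$. For all sufficiently large $a_1$ and $a_2$, the closed loops of $(h_1,a_1\alpha_1)$ and $(h_2,a_2\alpha_2)$ are topologically equivalent on trapping neighborhoods of $\mathcal S$, by a homeomorphism that fixes every equilibrium.*

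No relation between $a_1$ and $a_2$ is required. The homeomorphism maps the region of attraction of each equilibrium, within the trapping neighborhood, onto that of the same equilibrium for the other filter. It also matches all complete trajectories, and these lie in $\mathcal S$. The two filters therefore have the same number of periodic orbits and the same connections between equilibria. If an equilibrium attracts all of $\mathcal S$ for one filter, it does so for the other.

## 5 Case of Planar and Gradient Systems: Independence Is Generic

We turn to the second question. A projected trajectory may touch the boundary many times and to high order, so the equations that describe it need not be regular. The following form of Sard's theorem does not require regularity.

**Lemma 5.1 (Critical Parameters).** *Let $\Phi(w,c)\in\mathbb R^l$ be smooth on an open subset of $W\times\mathbb R$, where $W$ is a manifold. Consider the zeros of $\Phi$ at which every vector $(\delta w,\delta c)\in\ker d\Phi$ has $\delta c=0$. The values of $c$ at these zeros form a null set.*

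*Proof.* For each subset $I$ of the components of $\Phi$, let $N_I$ be the manifold on which these components vanish and have independent differentials. At a zero of the stated kind, choose $I$ maximal with independent differentials. There $TN_I=\ker d\Phi$, so the point is critical for the function $c$ on $N_I$. Apply Sard's theorem to the finitely many manifolds $N_I$. $\square$

**Theorem 5.2 (Generic Nondegeneracy).** *Fix $\mathcal S$, $g$ and $G$. The hypotheses of Theorem 4.4 hold:*

1. *if $n=2$, for an open and dense subset of the smooth nominal fields $F$ that satisfy Assumption 1;*
2. *if $D$ is positive definite and $n$ is arbitrary, for $F=-D\nabla V$ with $V$ in an open and dense subset of $C^\infty(U)$.*

*Proof.* Openness follows from Proposition 4.3 with $a_j=\infty$. For density, call a perturbation of $F$ *allowed* if it is any smooth field in case 1, or a field $-D\nabla\tilde V$ in case 2. Assumption 1 is automatic in case 2.

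*Step 1: a preliminary perturbation.* A small allowed perturbation achieves the following open properties.

- (a) Assumption 2 holds.
- (b) All equilibria of (4) are hyperbolic in the sense of Remark 4.2.
- (c) In case 1, $F|_{\mathcal S}$ extends to a Morse–Smale field on the sphere whose periodic orbits are transverse to $\partial\mathcal S$.

For (a), first make $F\ne0$ on $\partial\mathcal S$. The highest derivatives enter $L_F^jh$ through $\nabla h^\top d^{j-1}F[F,\dots,F]$ in case 1, and through $-d^jV[D\nabla h,F,\dots,F]$ in case 2. These are nonzero linear functionals of those derivatives. So the equations $L_Fh=\dots=L_F^nh=0$ have codimension $n>\dim\partial\mathcal S$ in jet space, and Thom's transversality theorem applies.

Property (b) is the usual genericity of hyperbolic zeros, or of Morse functions, on $\mathcal S$ and on $\partial\mathcal S$. Property (c) follows from the density of Morse–Smale fields on the sphere [19] and a small generic translation.

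By (a), no equilibrium is a tangency point. A trajectory that stays near a boundary equilibrium as $t\to+\infty$, or as $t\to-\infty$, is eventually sliding in that time direction, because $h$ decreases at a definite rate on free arcs there. We can therefore choose a union $B$ of small open balls around the equilibria such that $\bar B$ contains no tangency point and no nonconstant complete trajectory. Fix local stable and unstable manifolds in $B$. For boundary equilibria, take those of $F_s$ within $\partial\mathcal S$.

Choose allowed perturbations $v_1,v_2,\dots$, supported away from $\bar B$, whose span is uniformly dense among all such perturbations. Scale them so that, for every $c\in(-1,1)^{\mathbb N}$, the series
$$F_c=F+\sum_ic_iv_i$$
converges in $C^\infty$ and stays in a prescribed neighborhood of $F$. If this neighborhood is small, then $F_c$ satisfies Assumption 1 and (a)–(c), and has the same equilibria and local manifolds as $F$. We show that $F_c$ is nondegenerate for almost every $c$, for the product of uniform measures.

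*Step 2: trajectories with a bounded costate.* Let $x$ be a complete projected trajectory of $F_c$ with a nonzero bounded costate $p$. By (b), $x$ is not constant. By (7) and Definition 1, either $p$ never vanishes, or it vanishes before a tangency time $t_0$ and is nonzero afterwards. We claim that $x$ converges to an equilibrium as $t\to+\infty$, and also as $t\to-\infty$ if $p$ never vanishes.

In case 2, $\frac{d}{dt}V_c(x)=-\dot x^\top D^{-1}\dot x$, where $F_c=-D\nabla V_c$. The limit sets of $x$ are connected. By Step 1 of the proof of Proposition 4.3, they consist of trajectories on which $V_c$ is constant, that is, of equilibria. The claim follows.

In case 1, $p$ vanishes on nonconstant sliding arcs, because it is orthogonal to both $r$ and $\dot x$. So while $p\ne0$, the trajectory follows $F_c$ unless it lands on a boundary equilibrium. By (c), each limit set in question is an equilibrium or a hyperbolic cycle in $\operatorname{int}\mathcal S$. Along an orbit of $F_c$ we have $p=\kappa F_c^\perp$, where $F_c^\perp$ is $F_c$ rotated by a right angle, and
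$$\dot\kappa=-(\operatorname{div}F_c)\kappa .$$
Hence $p$ is unbounded if $x$ approaches an attracting cycle forward in time or a repelling cycle backward in time. In the remaining cases involving a cycle, $x$ lies on the cycle for all time, and one of these two alternatives applies again. This proves the claim.

We can now choose times $t_0<t_1<\dots<t_N$, where $t_1,\dots,t_{N-1}$ are the junctions in $(t_0,t_N)$, such that $x(t_0)\in W^-$ and $x(t_N)\in W^+$. Here $W^+$ is a local stable manifold. The manifold $W^-$ is a local unstable manifold if $p$ never vanishes, and is $\partial\mathcal S$ otherwise. Then
$$p(t_0^+)\perp TW^-,\qquad p(t_N^-)\perp TW^+. \tag{9}$$
For a local stable or unstable manifold, this holds because the bounded costate has constant pairing with variations that decay. For $W^-=\partial\mathcal S$, it follows from (C3) and $p(t_0^-)=0$.

*Step 3: a nonzero Melnikov integral.* By the choice of $B$, we may assume that $x(t_*)\notin\bar B$ for some $t_*\in(t_0,t_N)$ inside an arc. There $p$ and $\dot x$ are nonzero. By forward uniqueness and convergence to an equilibrium, $x$ passes through $x(t_*)$ only once.

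Let $\beta\ge0$ be a bump function supported near $t_*$. In case 1, choose $v$ supported near $x(t_*)$ with $v(x(t))=\beta(t)p(t)$. In case 2, since $p^\top\dot x=0$, there is a function $\tilde V$ supported near $x(t_*)$ that vanishes on the trajectory and satisfies $\nabla\tilde V(x(t))=\beta(t)p(t)$. Take $v=-D\nabla\tilde V$. In both cases,
$$I(v):=\int_{t_0}^{t_N}p^\top v(x)\,dt\neq0.$$
By density, $I(v_i)\ne0$ for some $i$.

*Step 4: the parameter is critical.* Fix this $i$, the manifolds $W^\pm$ and the list of arc types. Given $w=(y_0,\tau_1,\dots,\tau_N)\in W^-\times\mathbb R^N$, obtain $y_l$ from $y_{l-1}$ by flowing for time $\tau_l$ along $F_c$ or along $F_c-(L_{F_c}h)r$, according to the type of the $l$-th arc. Let $\psi$ be a submersion with zero set $W^+$, and set
$$\Phi(w,c)=\big(h(y_1),\dots,h(y_{N-1}),\psi(y_N)\big).$$
The trajectory $x$ gives a zero of $\Phi$.

Take a variation $(\delta w,\delta c_i)\in\ker d\Phi$ at this zero, with the other coordinates of $c$ fixed. Then $\delta y_l$ is tangent to $\partial\mathcal S$ at each junction. The sliding fields preserve $h$ near $\Gamma$, so the variation stays tangent to $\partial\mathcal S$ along sliding arcs. By (C1), (C2) and $p^\top\dot x=0$, each arc gives
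$$p(t_l^-)^\top\delta y_l-p(t_{l-1}^+)^\top\delta y_{l-1}=\delta c_i\int_{t_{l-1}}^{t_l}p^\top v_i\,dt .$$
The jumps of $p$ are multiples of $\nabla h$, so they annihilate $\delta y_l$. Summing over $l$ and using (9) gives $\delta c_i\,I(v_i)=0$. Hence $\delta c_i=0$.

Let $Z$ be the set of all $c$ for which $\Phi$ has a zero with this property. It is the projection of a Borel set, and so is measurable. By Lemma 5.1, it meets each line parallel to the $i$-th axis in a null set. By Fubini's theorem, $Z$ is null. There are countably many choices of $i$, $W^\pm$ and arc types, so almost every $F_c$ is nondegenerate. $\square$

Thus, in these two classes, a generic system has a single high-gain phase portrait, determined by $F$, $D$ and $\mathcal S$. Case 2 includes single integrators with nominal controller $k=-G^{-1}\nabla V$ among any finite number of disjoint smooth obstacles, convex or not.

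## 6 Examples

We apply Theorem 4.4 to the example in [1], and then show the limits of the results. Throughout, $g=G=I$, so that $D=I$ and Assumption 1 holds.

**Example 6.1 (The System Simulated in [1]).** Let $F=-\nabla V$ with $V=(x_1^2+5x_2^2)/2$. Let $\mathcal S$ be a large disk centered at the origin, minus the open unit disk centered at $(2,0)$. Assumption 2 holds by analyticity.

On the obstacle boundary $x=(2+\cos\theta,\sin\theta)$ we have $V=(9+4\cos\theta-4\cos^2\theta)/2$. The equilibria are the sinks $(0,0)$ and $(3,0)$, where $V=0$ and $V=9/2$, and the saddles $(5/2,\pm\sqrt3/2)$, where $V=5$. All are hyperbolic.

A nonconstant complete projected trajectory runs from one equilibrium to another with smaller $V$, so it ends at a sink. A bounded costate vanishes near the sink, and hence everywhere by (7). The system is therefore nondegenerate, and Corollary 4.5 applies to it.

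**Example 6.2 (Nondegeneracy Cannot Be Dropped).** Let $F(x)=-x$. Let $\mathcal S$ be the disk $\|x\|\le10$ minus the open unit disks centered at $(6,1)$ and $(2,0)$. Assumption 2 again holds. The equilibria are the origin and two hyperbolic saddles $e_1$ and $e_2=(3,0)$, the points of the two obstacles farthest from the origin.

Let $h_0$ be a defining function equal to $\|x-(2,0)\|^2-1$ on $\{\|x\|\le4\}$, and let $h_1=e^{x_2}h_0$. We show that the two filters are inequivalent for all large gains.

On $\mathcal S$, the field $X$ is the projection of $F$ onto a convex set containing $0$. Hence $F^\top X\ge\|X\|^2$, and $\|x\|$ decreases strictly along nonconstant trajectories. A saddle connection can thus only run from $e_1$ to $e_2$. For both filters, the unstable branches of $e_1$ follow the first circle to its two tangency points. For large $a$, they then follow rays toward the origin until $\|x\|=4$. One ray is the positive $x_1$-axis, and the other lies in $\{x_2>0\}$.

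For $h_0$, the segment $[3,4]\times\{0\}$ is forward invariant, so the first branch converges to $e_2$.

For $h_1$, on $\mathcal S\cap\{\|x\|\le4\}$,
$$\dot x_2=-x_2+\frac{\lambda e^{x_2}}{\|\nabla h_1\|^2}(2x_2+h_0).$$
By (3), the first branch stays in $\operatorname{int}\mathcal S$ after leaving the first circle. It must therefore activate the filter, and this makes $x_2$ positive. Positivity of $x_2$ is preserved. At $e_2$ the fraction above equals $3/2$, so $\dot x_2\ge x_2$ near $e_2$ when $x_2>0$. Neither branch converges to $e_2$.

So one filter has a saddle connection and the other has none.

By Theorem 5.2, a small perturbation removes this dependence. The next result shows that in dimension three it can persist.

**Proposition 6.3 (Robust Dependence in Dimension Three).** *There are a safe set $\mathcal S\subset\mathbb R^3$ and a nonempty open set of nominal fields, all satisfying Assumptions 1 and 2, with the following property. For each such field, each defining function $h$ and all large $a$, every neighborhood of $h$ contains two defining functions whose filters with gain $a$ are not topologically equivalent.*

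*Proof.* *Construction.* The suspension of a Plykin attractor [20] is a hyperbolic attractor of a smooth flow in a solid torus in $\mathbb R^3$. Its basin is foliated by two-dimensional stable leaves with continuous tangent planes. The leaves of periodic orbits are countable in number, and their union is dense. Let $T$ be a trapping neighborhood of the attractor inside its basin.

Extend the field to a large ball, pointing inward on the boundary and with hyperbolic zeros. In a flow box outside $T$ whose orbits enter $T$, insert a sink and a saddle with a one-dimensional unstable manifold. Do so with one unstable branch $\gamma$ continuing into $\operatorname{int}T$. Obtain $\mathcal S$ by removing an open ball of radius $\varepsilon$, outside $T$, whose center is at distance $\varepsilon/2$ from $\gamma$.

At scale $\varepsilon$ the field is nearly constant. So, for small $\varepsilon$, all tangencies are quadratic and there is a single boundary equilibrium, which is hyperbolic. The projected trajectory starting along $\gamma$ hits the obstacle, slides, and leaves at distance $O(\varepsilon)$ from $\gamma$. It therefore still enters $\operatorname{int}T$. By Step 1 of the proof of Proposition 4.3 and forward uniqueness, this remains true for nearby nominal fields. The other properties are open as well.

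Fix one such field and $h$. By the same convergence argument, for large $a$ the filtered branch $x(t)$ enters $\operatorname{int}T$, where the filter is inactive. This branch stays in $\operatorname{int}\mathcal S$, whereas the nominal branch enters the obstacle. So $\lambda>0$ at some interior point $q=x(t_*)$.

*An invariant.* Let $\nu(h)$ be the number of branches of one-dimensional unstable manifolds of equilibria that converge to a periodic orbit. It is finite and preserved by topological equivalence. All points near $q$ enter $T$ within a bounded time. Hence a sufficiently small neighborhood $Q$ of $q$ misses the finitely many other branches.

*Perturbation of the CBF.* Choose $t_1>t_*$ with $x(t_1)\in\operatorname{int}T$. Let $p$ be a nonzero costate with $p(t_1)$ normal to the stable leaf through $x(t_1)$. Let $\beta\ge0$ be a bump function supported near $t_*$. Choose $\psi$ supported in $Q\cap\operatorname{int}\mathcal S\cap\{\lambda>0\}$ with $\psi(x(t))=0$ and $\nabla\psi(x(t))=\beta(t)p(t)$.

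Replace $h$ by $h+c\psi$. Differentiating (2) at $c=0$ and using $p^\top X=0$ gives, along the branch,
$$\partial_cX=\frac{\lambda\beta}{\|\nabla h\|^2}\,\Pi p,$$
where $\Pi$ is the orthogonal projection onto $\nabla h^\perp$. On the support of $\beta$ we have $\Pi p\ne0$, because $p^\top X=0$ while $\nabla h^\top X=-ah\neq0$. The position $y(c)$ of the perturbed branch at time $t_1$ is $C^1$ in $c$, and
$$p(t_1)^\top y'(0)=\int\frac{\lambda\beta\,\|\Pi p\|^2}{\|\nabla h\|^2}\,dt>0.$$

So the curve $y$ is transverse to the stable foliation near $c=0$. For arbitrarily small $c$ it meets leaves of periodic orbits, because they are dense. It also meets other leaves for arbitrarily small $c$, because each leaf meets a transversal in a countable set. The other branches are unchanged. Hence $\nu(h+c\psi)$ takes two different values in every neighborhood of $c=0$. $\square$

Choose such pairs converging to $h$ along gains $a_j\to\infty$. Together with $h$, they form a compact family for which no threshold $a_*$ exists. So all these nominal fields are degenerate, and Theorem 5.2(1) does not extend to $n=3$.

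## 7 Conclusions

Under Assumptions 1 and 2, we have shown that a single condition on the projected system makes the entire high-gain phase portrait of a safety filter independent of the CBF, up to topological equivalence near the safe set. The condition is generic for planar systems and for fully actuated gradient systems. Without it the CBF can matter at every large gain, and in dimension three this dependence can survive all small perturbations of the nominal field. Intersecting constraints, input bounds, and the more general optimization-based controllers of [1] are not covered by these results.
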